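\documentclass{amsart}
\usepackage{amsmath,amsfonts}
\usepackage[hidelinks]{hyperref}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{A Short Proof of Convergence for Steklov Neural Network Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Karaman, Turgay and Acar on the pointwise and uniform convergence of Steklov neural network operators. We regard the activation function as a distribution function and bound the error by one integral, which tends to zero by bounded convergence. No symmetry, concavity, differentiability or rate of decay of the activation function is needed. We also show that the constant in their estimate for the rate of convergence is incorrect, and we supply a valid one.
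\end{abstract}
\maketitle

\section{Introduction}

The generalized sampling series of Butzer and his school \cite{BS} recover a function from its values on a uniform grid. The values may be replaced by local averages, which gives the sampling Kantorovich operators \cite{BBSV}, or by the higher order Steklov integrals of Popov and Sendov \cite{PS}, which gives Costarelli's Steklov sampling operators \cite{C}.

Neural network operators are analogues of these series on a bounded interval, with a kernel $\phi_\sigma$ built from a sigmoidal function $\sigma$. Costarelli and Spigler treated point values in \cite{CS13} and local averages in \cite{CS14}. Karaman, Turgay and Acar \cite{KTA} introduced the version $F_n^r$ that uses Steklov integrals of order $r$. Their main result \cite[Theorem 2]{KTA} says that $F_n^rf\to f$ at each continuity point of a bounded function $f$, and uniformly if $f$ is continuous.

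The proof in \cite{KTA}, the only one known to us, follows \cite{CS13} and \cite{C}. It starts from a list of properties of the kernel, whose proofs are left to the methods of \cite{CS13}: $\phi_\sigma$ is even and unimodal, it decays at a power rate, and its translates form a partition of unity with uniformly small tails. The nodes are then split into near and far ones, and at the near nodes the Steklov integrand is rearranged into first differences. For related operators, Bartwal and Sathish Kumar \cite{BK} reduce uniform convergence to the theorem of \cite{CS13}, while Acu and Ra\c{s}a \cite{AR} compute moments and apply Korovkin's theorem. The first route inherits the same kernel theory. The second needs positivity, whereas Steklov integrals of order $r\ge2$ have coefficients of both signs.

In this paper we replace the list of kernel properties, the splitting and the rearrangement by one observation. If $\mu$ is the probability measure with distribution function $\sigma$, then the numbers $2\phi_\sigma(u-k)$, $k\in\mathbb Z$, are the $\mu$-measures of intervals that cover the line exactly twice. This controls both the numerator and the denominator of $F_n^r$ and gives, for large $n$,
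\[
|F_n^r(f;x)-f(x)|\le C\int_{\mathbb R}\omega_x\Bigl(f;\frac{|t|+r+1}{n}\Bigr)\,d\mu(t),
\]
where $\omega_x$ is the modulus of continuity at $x$. The measure depends on neither $n$ nor $x$, so both parts of the theorem follow by bounded convergence.

The tools are classical. Viewing an approximation operator as an expectation goes back to Bernstein (see \cite[Chapter VII]{Fe}). Passing to the limit against a fixed measure is the usual treatment of convolution approximate identities (see \cite[Section 8.2]{Fo}). Our bound for the denominator is a form of the familiar telescoping of sigmoidal kernels, used for instance in \cite{AR}.

Section~\ref{sec:prelim} contains the definitions and the covering lemma. In Section~\ref{sec:main} we show that the operators are well defined and prove the convergence theorem. We end with a corrected form of the rate of convergence in \cite[Theorem 3]{KTA} and a counterexample to its original form. Neither is used in the convergence proof.

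\section{Preliminaries}\label{sec:prelim}

Fix $a<b$ and an integer $r\ge1$. For a bounded function $f:[a,b]\to\mathbb R$, $x\in[a,b]$ and $\delta>0$, put
\[
\omega_x(f;\delta):=\sup_{y\in[a,b],\ |y-x|\le\delta}|f(y)-f(x)|,
\qquad
\omega(f;\delta):=\sup_{x\in[a,b]}\omega_x(f;\delta).
\]
Both are non-decreasing in $\delta$ and at most $2\|f\|_\infty$, where $\|f\|_\infty=\sup|f|$. As $\delta\to0$, the first tends to $0$ if $f$ is continuous at $x$, and the second tends to $0$ if $f\in C([a,b])$.

Throughout, $\sigma:\mathbb R\to\mathbb R$ is non-decreasing, right-continuous and \emph{sigmoidal}, that is, it has limits $0$ at $-\infty$ and $1$ at $+\infty$. Thus there is a probability measure $\mu$ on $\mathbb R$ with $\mu((s,t])=\sigma(t)-\sigma(s)$ for $s<t$. Our only further assumption is
\begin{equation}\label{eq:H}
\sigma(0)>0\quad\text{and}\quad\sigma(r)<1.
\end{equation}
The density function generated by $\sigma$ is
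\[
\phi_\sigma(u):=\tfrac12\bigl[\sigma(u+1)-\sigma(u-1)\bigr]\ge0 .
\]

\begin{remark}\label{rem:hyp}
In \cite{KTA}, $\sigma$ is a non-decreasing sigmoidal function with $\sigma(r+2)>\sigma(r)$ such that
\begin{itemize}
\item[(S1)] $\sigma-1/2$ is odd;
\item[(S2)] $\sigma\in C^2(\mathbb R)$, and $\sigma$ is concave on $[0,\infty)$;
\item[(S3)] $\sigma(t)=O(|t|^{-1-\alpha})$ as $t\to-\infty$, for some $\alpha>0$.
\end{itemize}
Such a function is continuous, with $\sigma(0)=1/2$ and $\sigma(r)<\sigma(r+2)\le1$. Hence it satisfies our assumptions, and $d\mu(t)$ is simply $\sigma'(t)\,dt$.
\end{remark}

\begin{lemma}\label{lem}
Let $u\in\mathbb R$.
\begin{itemize}
\item[(i)] If $g:[0,\infty)\to[0,\infty)$ is non-decreasing, then
\[
\sum_{k\in\mathbb Z}g(|u-k|)\,\phi_\sigma(u-k)\le\int_{\mathbb R}g(|t|+1)\,d\mu(t).
\]
\item[(ii)] If $A\le B$ are integers, then
\[
2\sum_{k=A}^{B}\phi_\sigma(u-k)\ge\sigma(u-A+1)-\sigma(u-B-1).
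\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $J_k=(u-k-1,\,u-k+1]$, so that $2\phi_\sigma(u-k)=\mu(J_k)$. For $t\in J_k$ we have $|u-k|\le|t|+1$, so the $k$th term in (i) is at most $\frac12\int_{J_k}g(|t|+1)\,d\mu(t)$. Every real $t$ lies in exactly two of the $J_k$, and (i) follows by summing. Part (ii) holds because $J_A\cup\dots\cup J_B=(u-B-1,\,u-A+1]$.
\end{proof}

From now on $f:[a,b]\to\mathbb R$ is bounded and measurable. Measurability is implicit in \cite{KTA}, and serves only to ensure the existence of the Steklov integrals
\[
f_{r,h}(y):=h^{-r}\int_{[0,h]^r}\sum_{m=1}^r(-1)^{m-1}\binom rm
f\Bigl(y+\frac mr(t_1+\dots+t_r)\Bigr)\,dt_1\cdots dt_r .
\]
Here $h>0$ and $[y,y+rh]\subset[a,b]$. All the arguments of $f$ lie in $[y,y+rh]$.

\begin{definition}[\cite{KTA}]
For a positive integer $n$, put $A_n=\lceil na\rceil$ and $B_n=\lfloor nb\rfloor-r$. Suppose that $A_n\le B_n$, as is the case for all large $n$. The Steklov neural network operator of order $r$ is given, for $x\in[a,b]$, by
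\[
F_n^r(f;x):=\frac1{D_n(x)}\sum_{k=A_n}^{B_n}f_{r,1/n}\Bigl(\frac kn\Bigr)\phi_\sigma(nx-k),
\qquad
D_n(x):=\sum_{k=A_n}^{B_n}\phi_\sigma(nx-k).
\]
\end{definition}

\section{Main Results}\label{sec:main}

We begin by checking that the denominator stays away from zero.

\begin{theorem}\label{thm:def}
There are $c>0$ and $n_0$ such that $D_n(x)\ge c$ for all $n\ge n_0$ and $x\in[a,b]$. In particular, $F_n^r$ is well defined for $n\ge n_0$.
\end{theorem}

\begin{proof}
We have $A_n-1<na$ and $B_n+1>nb-r$. Moreover, one of the non-negative numbers $n(x-a)$ and $n(b-x)$ is at least $L_n:=n(b-a)/2$. So Lemma~\ref{lem}(ii) gives
\[
2D_n(x)\ge\sigma\bigl(n(x-a)\bigr)-\sigma\bigl(r-n(b-x)\bigr)
\ge\min\bigl\{\sigma(L_n)-\sigma(r),\ \sigma(0)-\sigma(r-L_n)\bigr\}.
\]
The right side does not depend on $x$ and tends to $\min\{1-\sigma(r),\sigma(0)\}$, which is positive by \eqref{eq:H}.
\end{proof}

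We come to the convergence theorem. By Remark~\ref{rem:hyp}, it contains \cite[Theorem 2]{KTA}.

\begin{theorem}\label{thm:main}
Let $f:[a,b]\to\mathbb R$ be bounded and measurable. Then
\[
\lim_{n\to\infty}F_n^r(f;x)=f(x)
\]
at every point $x\in[a,b]$ where $f$ is continuous. If $f\in C([a,b])$, then
\[
\lim_{n\to\infty}\|F_n^rf-f\|_\infty=0 .
\]
\end{theorem}

\begin{proof}
Let $n\ge n_0$, $x\in[a,b]$ and $A_n\le k\le B_n$. The coefficients $(-1)^{m-1}\binom rm$, $1\le m\le r$, add up to $1$, so $f_{r,1/n}(k/n)-f(x)$ is the Steklov integral of the function $f-f(x)$ at $k/n$. Their absolute values add up to $2^r-1$, and the integral involves only points of $[k/n,(k+r)/n]\subset[a,b]$. Hence
\begin{equation}\label{eq:local}
\Bigl|f_{r,1/n}\Bigl(\frac kn\Bigr)-f(x)\Bigr|\le(2^r-1)\,\omega_x\Bigl(f;\frac{|nx-k|+r}{n}\Bigr).
\end{equation}
Average this with the weights $\phi_\sigma(nx-k)/D_n(x)$. By Theorem~\ref{thm:def}, and Lemma~\ref{lem}(i) with $u=nx$ and $g(s)=\omega_x(f;(s+r)/n)$, we get
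\[
|F_n^r(f;x)-f(x)|\le\frac{2^r-1}{c}\int_{\mathbb R}\omega_x\Bigl(f;\frac{|t|+r+1}{n}\Bigr)\,d\mu(t).
\]
The integrand is at most $2\|f\|_\infty$. If $f$ is continuous at $x$, it tends to $0$ for each $t$, so the integral tends to $0$ by bounded convergence. If $f\in C([a,b])$, replace $\omega_x$ by the larger $\omega$. The bound is then independent of $x$ and tends to $0$ for the same reason.
\end{proof}

We turn to the rate of convergence. Write
\[
M_1(\phi_\sigma):=\sup_{u\in\mathbb R}\sum_{k\in\mathbb Z}|u-k|\,\phi_\sigma(u-k).
\]
By Lemma~\ref{lem}(i), $M_1(\phi_\sigma)\le1+\int|t|\,d\mu(t)$, which is finite under (S1) and (S3). To cover small $n$ as well, we now bound the denominator by a single term, as in \cite{CS13}.

\begin{theorem}\label{thm:rate}
Let $\sigma$ be as in Remark~\ref{rem:hyp}, and let $n$ be any positive integer with $A_n\le B_n$. Then $D_n\ge\phi_\sigma(r+1)>0$ on $[a,b]$, and for $f\in C([a,b])$,
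\begin{equation}\label{eq:rate}
\|F_n^rf-f\|_\infty\le(2^r-1)\,\frac{1+M_1(\phi_\sigma)}{\phi_\sigma(r+1)}\,\omega\Bigl(f;\frac1n\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
By (S1) and (S2), $\sigma'$ is even and is non-increasing on $[0,\infty)$. Thus $\phi_\sigma$ is even, and $2\phi_\sigma'(u)=\sigma'(u+1)-\sigma'(|u-1|)\le0$ for $u\ge0$. Since $A_n-1<nx<B_n+r+1$, some integer $k\in[A_n,B_n]$ has $|nx-k|\le r+1$. Therefore
\[
D_n(x)\ge\phi_\sigma(r+1)=\tfrac12[\sigma(r+2)-\sigma(r)]>0 .
\]
Subdividing an interval into $\lceil\lambda\rceil$ equal parts shows that $\omega(f;\lambda\delta)\le(1+\lambda)\omega(f;\delta)$ for $\lambda>0$. So the right side of \eqref{eq:local}, an inequality that holds whenever $A_n\le k\le B_n$, is at most $(2^r-1)(r+1+|nx-k|)\,\omega(f;1/n)$. Averaging gives
\[
|F_n^r(f;x)-f(x)|\le(2^r-1)\Bigl(r+1+\frac{M_1(\phi_\sigma)}{\phi_\sigma(r+1)}\Bigr)\omega\Bigl(f;\frac1n\Bigr).
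\]
Finally, $(r+1)\phi_\sigma(r+1)\le\sum_{j=1}^{r+1}\phi_\sigma(j)\le1$, by monotonicity and Lemma~\ref{lem}(i) with $g=1$.
\end{proof}

\begin{remark}
In \cite[Theorem 3]{KTA}, inequality \eqref{eq:rate} is stated for $r>1$ without the factor $2^r-1$. The argument there replaces the terms of an alternating sum by upper bounds, and the statement is false in general. To see this, let $r$ be even, $[a,b]=[0,1]$, $n\ge r$, and
\[
\sigma(t)=\frac12+\frac{t}{2\sqrt{1+t^2}},\qquad f(y)=\cos(2\pi ny).
\]
Then $\sigma'(t)=\frac12(1+t^2)^{-3/2}$, and all the conditions of Remark~\ref{rem:hyp} hold with $\alpha=1$. We have
\[
\phi_\sigma(r+1)\ge\sigma'(r+2)\ge\frac1{2(r+3)^3},\qquad
M_1(\phi_\sigma)\le1+\int_{\mathbb R}|t|\,\sigma'(t)\,dt=2,\qquad
\omega\Bigl(f;\frac1n\Bigr)\le2 .
\]
So the bound stated in \cite{KTA} is at most $12(r+3)^3$. On the other hand, for $0\le k\le n-r$,
\[
f_{r,1/n}\Bigl(\frac kn\Bigr)
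=\sum_{m=1}^r(-1)^{m-1}\binom rm\operatorname{Re}\biggl[\Bigl(\int_0^1e^{2\pi ims/r}\,ds\Bigr)^{r}\biggr]
=-\sum_{m=1}^r\binom rm\Bigl(\frac{\sin(\pi m/r)}{\pi m/r}\Bigr)^{r}.
\]
This number does not depend on $k$, so it equals $F_n^r(f;x)$ for every $x$. The terms of the last sum are non-negative and $f(0)=1$. Keeping only the term $m=r/2$, we obtain
\[
|F_n^r(f;0)-f(0)|\ge\binom r{r/2}\Bigl(\frac2\pi\Bigr)^r\ge\frac{(4/\pi)^r}{r+1}.
\]
Take $r=100$. Since $(4/\pi)^3>2$, the error exceeds $2^{33}/101>8\cdot10^7$, while $12\cdot103^3<2\cdot10^7$. Letting $r\to\infty$ through even values shows that the factor $2^r-1$ in \eqref{eq:rate} cannot be replaced by any factor of subexponential growth in $r$.
\end{remark}

\end{document}
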